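# Estimating long-term treatment effects when the exposure outlasts the trial: nearly root-$n$ rates in nonparametric hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Investigators often want the effect of a treatment on an outcome that occurs long after a trial ends. When the study that records the outcome lacks the treatment, the two sources can be linked through a post-treatment exposure. The usual formula can fail if treatment keeps influencing the exposure after follow-up stops. We assume instead that the whole exposure path over $H$ visits carries the effect, that its law transports from the trial, and that it is generated by a time-homogeneous latent chain with at most $k$ states. The exposure may take values in any measurable space. No smoothness, completeness, rank, separation or mixing condition is imposed.

We prove that $n$ participants followed for $T\ge 2k-1$ visits suffice to estimate the mean of any given bounded function of the whole path, with error of order $(H/T)^{2k+1/2}n^{-1/2}\log^2 n$ uniformly over this model. The minimax error is at least of order $\min\{1,(H/T)^{2k-3/2}n^{-1/2}\}$. Under positivity and an $\ell_1$ restriction on the outcome regression, the long-term effect is estimable at nearly parametric rates in both sample sizes. When $T<H$ and $k\ge2$, no exposure law learned from the trial alone serves every outcome, so the fit must be tailored to the outcome model. The results concern statistical rates; we give no computationally efficient implementation.

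## 1. Introduction

Decisions about a new treatment often depend on its long-term effect (LTE), while the available trials are short. Wen and Sarvet (2025) combine a trial that records treatment and an exposure with a target study that records the exposure and the outcome. They express the LTE as a stochastic exposure effect (SEE), in which the exposure is drawn from a law learned in the trial.

This requires the trial to record all of the exposure through which treatment acts. Wen and Sarvet point out that the requirement is doubtful when the exposure varies over time and treatment affects it beyond follow-up. The relevant exposure is then a path of $H$ visits, of which the trial sees only $T<H$.

Some assumption must connect early and late visits. We assume that a finite latent state evolves by a rule that is constant over time. We leave the distribution of the exposure in each state unrestricted. These distributions cannot be estimated uniformly in total variation, and the states may be arbitrarily hard to distinguish. It is therefore unclear whether the effect has even a uniformly consistent estimator.

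Our main result, Theorem 3, shows that with at most $k$ states and $T\ge2k-1$, the mean of any given bounded function of the path is estimable at nearly the root-$n$ rate. The bound is polynomial in $H/T$ and does not depend on the exposure space. Theorem 4 adds an unknown outcome regression, under positivity and an $\ell_1$ restriction. Theorem 5 shows that Theorem 3, for one function, is optimal up to a factor of order $(H/T)^2\log^2 n$. Theorem 2 shows that the trial and the outcome model cannot be handled separately, as they can when $T=H$.

### 1.1. Related literature.

Athey et al. (2026) and Wen and Sarvet (2025) require the measured short-term variables to be valid surrogates. Tran et al. (2024) extrapolate from short experiments when the state is observed and Markov. Imbens et al. (2025), Hung and Chen (2026), and Liu and Ghassami (2026) use proxies or instruments to allow forms of confounding that we exclude. They impose completeness or solvability conditions on integral equations.

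That short windows determine a hidden Markov law is classical (Blackwell and Koopmans, 1957; Gilbert, 1959). Vandermeulen and Scott (2019) give the threshold $2k-1$ for nonparametric mixtures. Estimation guarantees typically depend on rank conditions, together with an alphabet size, a kernel or a smoothness class (Song et al., 2010; Hsu et al., 2012; De Castro et al., 2016). Kwon et al. (2023) avoid separation conditions for a static latent class and finitely many observation values.

The closest result we know for arbitrary observation spaces is that of Sekhari et al. (2021). They extrapolate per-period mean rewards in low-rank Markov decision processes by the Cayley–Hamilton theorem. That argument concerns the powers of one matrix. A general function of the path obeys no such recursion and does not come with a short list of features to be measured.

We borrow minimum distance estimation (Yatracos, 1985), sample compression (Littlestone and Warmuth, 1986), balancing weights (Athey et al., 2018) and moment-matching lower bounds (see Wu and Yang, 2020). Lemma 1 is a supporting inequality in the spirit of Turán's lemma and of the uniform bounds on matrix products studied by Epperlein and Wirth (2023) and Colbrook and Stepaniants (2026). The principal new ingredients are Lemma 2 and its use across scales in Proposition 1. Lemma 2 adapts the minimax proof of the dense model theorem (Reingold et al., 2008; Gowers, 2010) to give a *relative* error bound.

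### 1.2. Motivating examples.

*Example 1.* A cessation trial records weekly smoking diaries and biomarkers for six months. Five-year mortality depends on the entire smoking history. A latent level of dependence drives the diaries, whose distribution we do not wish to model.

*Example 2.* Suppose the exposures are independent Bernoulli variables with mean $0.6$ under treatment and $0.4$ under control. Let the outcome be the last exposure, and let a random half of the target population be treated. The effect is $0.2$. The g-formula based on the first visit gives $0.008$.

### 1.3. Organization of the paper.

Sections 2 and 3 describe the data and design. Sections 4 and 5 treat identification. Section 6 gives the estimator and its upper and lower bounds. All proofs are in the appendices.

## 2. Data structure

### 2.1. Notations.

Let $S=1$ indicate the trial and $S=0$ the target population. Let $A$ be a discrete treatment and $Y\in[0,1]$ the outcome. The exposure $M_t$ at visit $t$ takes values in an arbitrary measurable space $\mathcal M$, and $\bar M_t=(M_1,\dots,M_t)$. We work within one stratum of the discrete baseline covariates and suppress it.

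| Source | Available data |
|---|---|
| Trial, $S=1$ | $A,\ \bar M_T$ |
| Target study, $S=0$ | $\bar M_H,\ Y$ |

*Table 1. Data availability, with $1\le T\le H$.*

We write $Q(F)=\int F\,dQ$, and $\mathbf 1$ for a column of ones. The constants $c_k$ and $C_k$ are positive, depend only on $k$, and may change between lines.

### 2.2. Target estimand.

Let $\bar M_H^a$ and $Y^a$ be the counterfactual path and outcome under treatment $a$. The estimand is
$$\Psi^a=E(Y^a\mid S=0).$$
Let $Q^a$ be the law of $\bar M^a_H$ given $S=0$, and let $P$ be the law of $\bar M_H$ given $S=0$.

## 3. On study design

Sampling is stratified by source and by trial arm. We observe $n\ge3$ independent participants in each arm and an independent sample of $n_0$ individuals from the target population. No relation between $n$ and $n_0$ is required.

## 4. Identification: the exposure continues after follow-up

### 4.1. Identifying assumptions.

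The first four assumptions adapt those of Wen and Sarvet to the whole path.

**Assumption 1 (Consistency).** On the event $A=a$, we have $\bar M_H=\bar M_H^a$ and $Y=Y^a$.

**Assumption 2 (The whole path carries the effect).** There is a measurable $\mu:\mathcal M^H\to[0,1]$ such that $E(Y^a\mid \bar M_H^a,A,S=0)=\mu(\bar M_H^a)$ for every $a$.

**Assumption 3 (Randomization and transport).** The path $\bar M_H^a$ is independent of $S$, and is independent of $A$ given $S=1$.

**Assumption 4 (Positivity).** $Q^a\le\Lambda P$ for a known $\Lambda<\infty$.

Call $(M_t)$ a *$k$-state process* if there are latent variables $Z_0,Z_1,\ldots$ in $\{1,\dots,k\}$ such that the law of $(M_t,Z_t)$ given the past depends only on $Z_{t-1}$, and not on $t$. Let the row vector $\nu$ be the law of $Z_0$, and define
$$B(\psi)_{zz'}=E\{\psi(M_t)1(Z_t=z')\mid Z_{t-1}=z\}.$$
Then, for bounded $\psi_1,\dots,\psi_t$,
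$$E\{\psi_1(M_1)\cdots\psi_t(M_t)\}=\nu B(\psi_1)\cdots B(\psi_t)\mathbf 1. \tag{1}$$

**Assumption 5 (Finitely many latent states).** For a known $k$, $Q^a$ is the law of the first $H$ terms of a $k$-state process.

Both $\nu$ and $B$ may depend arbitrarily on $a$. States may be rare, redundant or absorbing, so $k$ need only be an upper bound.

**Theorem 1.** *Under Assumptions 1–5,*
$$\Psi^a=Q^a(\mu),\qquad \mu(\bar M_H)=E(Y\mid\bar M_H,S=0), \tag{2}$$
*and $\Psi^a$ is identified if $T\ge2k-1$. If $T\le2k-2<H$, even the sign of $\Psi^1-\Psi^0$ can fail to be identified, with a binary exposure and $\Lambda=2$.*

Theorem 1 combines the g-formula with the classical argument for hidden Markov laws. The difficulty lies in estimation.

### 4.2. Interpretation of long-term effects as stochastic exposure effects.

Formula (2) is the g-formula of the SEE that draws the path from $Q^a$. It suggests learning a law $\hat Q$ from the trial and then averaging $\mu$ over it. When $T=H$, the empirical law of arm $a$ gives an unbiased root-$n$ estimator for every $\mu$. One missing visit is enough to defeat this strategy.

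**Theorem 2.** *Fix $n$ and $T<H$. There is a finite $\mathcal M$ with the following property. For every rule that maps the trial data to a probability law $\hat Q$ on $\mathcal M^H$, some law satisfying Assumptions 1–5 with $k=\Lambda=2$ has*
$$E\{\hat Q(\mu)\}\le\Psi^1-3/8 .$$

The rule in Theorem 2 has no access to $\mu$ or to a model for it. Our estimator uses that model to decide which features of the exposure to fit.

## 5. Trial treatment unavailable in the target population

If treatment is available but unrecorded, Assumption 4 holds whenever $\Pr(A=a\mid\bar M_H^a,S=0)\ge1/\Lambda$. If everyone in the target population has $A=0$, it holds whenever treatment changes only the initial latent distribution, with $\nu^a\le\Lambda\nu^0$. This describes a short intervention that moves people between states that also occur naturally.

The upper bounds below apply in both settings. In the second, the counterfactuals are understood to include making the treatment accessible, as in Wen and Sarvet (2025, Section 5).

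## 6. Nearly rate-optimal estimation

Fix an arm $a$ and suppose $T\ge2k-1$. Fix a finite dictionary $\mathcal F$ of measurable functions $\mathcal M^H\to[-1,1]$. If $\mu$ is known, take $\mathcal F=\{\mu\}$.

### 6.1. A targeted minimum distance estimator.

**Blocks.** Put
$$\tau=2k-1,\qquad b=\lfloor T/\tau\rfloor,\qquad R=\lceil H/b\rceil,$$
so that $\tau\le R\le4kH/T$. Group visits into consecutive blocks of length $b$. The blocks again form a $k$-state process, and participant $i$ supplies blocks $X_{i1},\dots,X_{i\tau}$.

Let $I$ be the collection of these $N=n\tau$ blocks, treated as distinct even when their values coincide. We regard each $F\in\mathcal F$ as a function of $R$ blocks that ignores visits after $H$.

**Slices.** A slice is a function of one block of the form
$$x\mapsto\pm F(x_1,\dots,x_{t-1},x,x_{t+1},\dots,x_R),$$
where $F\in\mathcal F$, $t\le R$, and the fixed arguments belong to $I$.

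**Tests.** Put $p=2k^2$ and $J=\lceil\log_2n\rceil$. For $0\le j\le J$, put
$$\sigma_j=2^{-j}/R,\qquad D_j=\lceil2\sigma_j^{-2}\log(5N)\rceil .$$
A test of level $j$ is a function
$$\psi(x)=\operatorname{clip}\left[\frac{\{y(x)-\Pi_{\mathcal C}\,y(x)\}_s}{2p}\right],\qquad y=\frac{(\varphi_1,\dots,\varphi_p)}{\sigma_j}. \tag{3}$$
Here $s\le p$, each $\varphi_i$ is an average of $D_j$ slices with repetition allowed, and $\mathcal C$ is the convex hull of at most $8^p$ points of $[-2/\sigma_j,2/\sigma_j]^p$. The map $\Pi_{\mathcal C}$ is Euclidean projection, and clip truncates to $[-1,1]$. Let $\mathcal T_j$ consist of the constant $1$, all slices, and all tests of levels at most $j$.

**Algorithm 1.**

1. Among $k$-state processes $Q$ with values in $I$, let $\hat Q$ minimize
$$\mathcal D(Q)=\max_{0\le j\le J}\ \sigma_j\sup_{\psi_1,\dots,\psi_\tau\in\mathcal T_j}\left|Q(\psi_1\otimes\cdots\otimes\psi_\tau)-\frac1n\sum_{i=1}^n\prod_{t=1}^\tau\psi_t(X_{it})\right|.$$
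2. In the target sample, let $\hat w\in[0,\Lambda]^{n_0}$ minimize
$$\max_{F\in\mathcal F}\left|\frac1{n_0}\sum_{i=1}^{n_0}w_iF(\bar M_{H,i})-\hat Q(F)\right|.$$
3. Return $\hat\Psi^a=n_0^{-1}\sum_i\hat w_iY_i$.

Both minimizations are over compact sets. The criteria are continuous in the parameters and in the finitely many function values they use, so measurable minimizers exist. The law $\hat Q$ is a stochastic exposure intervention that joins observed blocks into long paths.

#### 6.1.1. Finite-sample properties.

For $\alpha\in(0,1)$, define
$$r_1=C_k\Big(\frac HT\Big)^{2k}(\log n)^{3/2}\sqrt{\frac{(H/T)\log n+\log(|\mathcal F|/\alpha)}{n}},\qquad r_0=\Lambda\sqrt{\frac{2\log(8|\mathcal F|/\alpha)}{n_0}} .$$

**Theorem 3.** *There is a constant $C_k$ such that the following holds for every measurable space $\mathcal M$ and every finite dictionary $\mathcal F$. Under Assumptions 1, 3 and 5, if $2k-1\le T\le H$, then with probability at least $1-\alpha$,*
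$$\max_{F\in\mathcal F}|\hat Q(F)-Q^a(F)|\le r_1 .$$

The proof approximates the exposure distributions at each resolution $\sigma_j$. Tests at resolution $\sigma$ have sampling error of roughly $1/(\sigma\sqrt n)$. Balancing this against an approximation error $\sigma$ would give only $n^{-1/4}$. We show that passing from one resolution to the next costs the *product* of the two errors, even when the latent states are nearly indistinguishable.

For $\theta\in\mathbb R^{\mathcal F}$, write $\mu_\theta=\sum_F\theta_FF$.

**Theorem 4.** *Suppose Assumptions 1–5 hold and $2k-1\le T\le H$. For each fixed $\theta$, with probability at least $1-2\alpha$,*
$$|\hat\Psi^a-\Psi^a|\le2(1+\|\theta\|_1)(r_0+r_1)+2\Lambda\|\mu-\mu_\theta\|_{L^1(P)} .$$

The algorithm does not need to know $\theta$. The next result covers infinite-dimensional outcome models.

**Corollary 1.** *In the setting of Theorem 4, let $n_0\ge2$, and let $\mathcal V$ be a known countable class of sets with Vapnik–Chervonenkis dimension $v\ge1$. Suppose $\mu$ is an $L^1(P)$ limit of finite sums $\sum_i\theta_i1_{V_i}$ with $V_i\in\mathcal V$ and $\sum_i|\theta_i|\le\rho$. Then some estimator of $\Psi^a$ has error at most $C(1+\rho)(r_0+r_1)$ with probability at least $1-3\alpha$. Here $C$ is absolute, and $|\mathcal F|$ is replaced by $(n_0+1)^v$ in $r_0$ and $r_1$.*

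A high power of $H/T$ is unavoidable.

**Theorem 5.** *Let $2k-1\le T\le H$. Consider the laws satisfying Assumptions 1–5 with a binary exposure, $\Lambda=2$ and $Y=1(M_1=\dots=M_H=0)$. For every estimator $\tilde\Psi$, even one that knows the law of the target data, one of these laws satisfies*
$$\Pr\left[|\tilde\Psi-\Psi^1|\ge c_k\min\left\{1,\frac{(H/T)^{2k-3/2}}{\sqrt n}\right\}\right]\ge\frac14 .$$

### 6.2. Special case: the outcome process is measured in $S=1$.

Suppose $Y$ is a known function $\mu$ of the path. For example, $M_t$ may include vital status, with $Y$ indicating death by visit $H$. Assumption 2 then holds automatically, and neither positivity nor target data are needed.

At a fixed confidence level, Theorem 3 bounds the error of $\hat Q(\mu)$ by a multiple of $(H/T)^{2k+1/2}n^{-1/2}\log^2n$. With Theorem 5, the minimax trial size for a small error $\varepsilon$ lies between
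$$(H/T)^{4k-3}\varepsilon^{-2}\qquad\text{and}\qquad(H/T)^{4k+1}\varepsilon^{-2},$$
up to logarithms and constants depending on $k$.

## 7. Discussion

Under a finite latent-state model, the exposure recorded in a trial need not be a valid surrogate, and its distribution need not be modeled. For a known outcome function, replacing a binary exposure by one of arbitrary dimension increases the minimax error by at most a factor of order $(H/T)^2\log^2n$. We have not determined whether any of this factor is necessary.

The analysis has limitations. Time homogeneity beyond visit $T$ cannot be checked in the trial, and Assumption 2 still excludes effects that bypass the exposure path. The constant $C_k$ grows rapidly with $k$, and the first step of Algorithm 1 is a large nonconvex problem. We establish no limit distribution and report no numerical study.

## Appendix A. Two lemmas

We use the following standard fact. If $K$ is a compact symmetric convex set spanning $m$ dimensions, there are $v_1,\dots,v_m\in K$ such that each element of $K$ equals $\sum_ic_iv_i$ with all $|c_i|\le1$. To see this, maximize the absolute determinant and apply Cramer's rule. We call these vectors an *Auerbach basis* of $K$. We write $\operatorname{aco}$ for the closed symmetric convex hull.

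A family $G=(G_x)_{x\in I}$ of real $d\times d$ matrices is *admissible* if $\sum_x\sum_{z'}|G_x(z,z')|\le1$ for every $z$. Put $G(\psi)=\sum_x\psi(x)G_x$. For a fixed row vector $\omega$, put
$$\langle F;G^1,\dots,G^R\rangle=\sum_{x\in I^R}F(x)\,\omega\, G^1_{x_1}\cdots G^R_{x_R}\mathbf 1 .$$

**Lemma 1.** *Let $d\ge2$ and $R\ge d-1$. Let $\mathfrak G$ be a finite set of admissible families, and let $\mathcal G=\{G(\psi):G\in\mathfrak G,\ |\psi|\le1\}$. For $|F|\le1$ and $G^1,\dots,G^R\in\mathfrak G$,*
$$|\langle F;G^1,\dots,G^R\rangle|\le(2edR)^{d-1}\max_{0\le t\le d-1}\ \sup_{\Gamma_1,\dots,\Gamma_t\in\mathcal G}|\omega\Gamma_1\cdots\Gamma_t\mathbf 1| .$$

*Proof.* For a compact symmetric convex set $K\subset\mathbb R^d$, define
$$\Phi K=\operatorname{conv}\bigcup_{G\in\mathfrak G}\ \sum_{x\in I}G_xK,$$
where sums of sets are Minkowski sums. The map $\Phi$ is monotone and positively homogeneous, and $\Phi(K+K')\subset\Phi K+\Phi K'$. Let
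$$\Omega_j=\operatorname{aco}\{\Gamma_1\cdots\Gamma_t\mathbf 1:0\le t\le j,\ \Gamma_i\in\mathcal G\}.$$
The vector $\sum_xF(x)G^1_{x_1}\cdots G^R_{x_R}\mathbf 1$ belongs to $\Phi^R\Omega_0$. It therefore suffices to prove
$$\Phi^R\Omega_0\subset(2edR)^{d-1}\Omega_{d-1}. \tag{4}$$
Expanding vectors $v(x)\in\Omega_j$ in an Auerbach basis gives $\sum_xG_xv(x)=\sum_iG(c_i)v_i$. Hence $\Phi\Omega_j\subset d\,\Omega_{j+1}$.

We construct subspaces $V_j$ of dimension $j+1$, and norms with unit balls $U_j$, such that $K_j=V_j\cap U_j$ satisfies
$$\mathbf 1\in K_j,\qquad \Phi U_j\subset(1+j/R)U_j,\qquad K_j\subset(2dR)^j\Omega_j. \tag{5}$$
Start with $V_0=\mathbb R\mathbf 1$ and $U_0=[-1,1]^d$. Given stage $j$, write $\kappa=1+j/R$ and measure distances in the norm of $U_j$. Let $\ell$ be the largest distance from a point of $\Phi K_j$ to $V_j$, attained at $v$.

If $\ell=0$, then $\Phi K_j\subset\kappa K_j$. Thus $\Phi^R\Omega_0\subset e^jK_j$, which proves (4). This occurs at the latest when $j=d-1$.

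If $\ell>0$, put
$$\eta=\min(1,R\ell),\qquad U_{j+1}=(1-\eta)K_j+\eta U_j,\qquad V_{j+1}=V_j+\mathbb Rv .$$
Then $K_j\subset U_{j+1}\subset U_j$, which gives the first part of (5).

The second part is immediate if $\eta=1$. Otherwise $\ell=\eta/R$. Splitting a point of $\Phi K_j$ into a nearest point of $V_j$ and a remainder shows that $\Phi K_j\subset(\kappa+\ell)K_j+\ell U_j$. Consequently
$$\Phi U_{j+1}\subset(1-\eta)(\kappa+\ell)K_j+(\ell+\eta\kappa)U_j\subset(\kappa+1/R)U_{j+1}.$$

For the third part, let $u+\beta v\in K_{j+1}$ with $u\in V_j$. Its distance to $V_j$ is $|\beta|\ell\le\eta$, so $|\beta|\le R$. Also $\|u\|\le1+\kappa R\le2R$, because $j+1\le d-1\le R$. Therefore
$$K_{j+1}\subset2RK_j+R\,\Phi K_j\subset(2dR)^{j+1}\Omega_{j+1}.\qquad\blacksquare$$

For probability laws $q_1,\dots,q_p$ on $I$, write $q(x)=(q_s(x))_{s\le p}$ and $q(\psi)=\sum_x\psi(x)q(x)\in\mathbb R^p$. The next lemma replaces these laws by nearby ones, for which every bounded function is controlled by the tests. Both conclusions are relative to the same set, however thin that set may be.

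**Lemma 2.** *Fix $j$ and let $\mathcal K=\operatorname{aco}\{q(\psi):\psi\in\mathcal T_j\}$. There are probability laws $q'_1,\dots,q'_p$ on $I$ such that*

*(i) $q'(\psi)\in3p^3\,\mathcal K$ for every $\psi:I\to[-1,1]$;*

*(ii) $q(\phi)-q'(\phi)\in3p^3\sigma_j\,\mathcal K$ for every slice $\phi$.*

*Proof.* Write $\sigma=\sigma_j$. It suffices to prove the conclusions with $\mathcal K_\delta=\mathcal K+[-\delta,\delta]^p$ in place of $\mathcal K$, and then take a limit point of $q'$ as $\delta\downarrow0$. An Auerbach basis gives an invertible matrix $W$ with
$$\{u:\|u\|_1\le1\}\subset W\mathcal K_\delta\subset[-1,1]^p. \tag{6}$$
Define
$$\mathcal L(q')=\sum_x\|Wq'(x)\|_2+\frac1\sigma\sum_{s=1}^p\ \max_{\text{slices }\phi}\{W(q-q')(\phi)\}_s .$$
The slices are closed under a change of sign, so every term is nonnegative. We show that $\min\mathcal L\le3p^2$. A minimizer then satisfies $\|Wq'(\psi)\|_1\le3p^{5/2}$ and $\|W(q-q')(\phi)\|_1\le3p^2\sigma$, and (6) gives both conclusions.

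*Step 1: duality.* The value $\mathcal L(q')$ is the maximum of
$$\sum_x\chi(x)^\top Wq'(x)+\frac1\sigma\sum_x\varphi(x)^\top W\{q(x)-q'(x)\}$$
over functions $\chi$ with $\|\chi(x)\|_2\le1$ and functions $\varphi$ whose $p$ coordinates are convex combinations of slices. By the minimax theorem, there is one pair $(\chi,\varphi)$ for which the minimum of this expression over $q'$ equals $\min\mathcal L$.

Put $u(x)=\varphi(x)/\sigma-\chi(x)$ and $c_s=\max_x\{W^\top u(x)\}_s$. Minimizing separately over each law $q'_s$ gives
$$\min\mathcal L=\frac1\sigma\sum_x\varphi(x)^\top Wq(x)-\sum_sc_s .$$
The polytope
$$\mathcal C=\{u\in[-2/\sigma,2/\sigma]^p:(W^\top u)_s\le c_s\text{ for all }s\}$$
contains every $u(x)$ and has at most $\binom{3p}{p}\le8^p$ vertices. Any map $\tilde u:I\to\mathcal C$ satisfies $\sum_x\tilde u(x)^\top Wq(x)\le\sum_sc_s$. Hence
$$\min\mathcal L\le\sum_x\{\varphi(x)/\sigma-\tilde u(x)\}^\top Wq(x). \tag{7}$$

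*Step 2: Maurey's sampling argument.* For each $s$, draw $D_j$ independent slices with mean $\varphi_s$, and let $\tilde\varphi_s$ be their average. By (6), every slice $\phi$ has $|\{Wq(\phi)\}_s|\le1$. Since $2(N+1)e^{-D_j\sigma^2/2}<1$, Hoeffding's inequality gives a realization with
$$\max_{x\in I}|\tilde\varphi_s(x)-\varphi_s(x)|\le\sigma,\qquad|\{Wq(\tilde\varphi_s-\varphi_s)\}_s|\le\sigma .$$

*Step 3: the remainder is a test.* Put $y=\tilde\varphi/\sigma$ and $\tilde u=\Pi_{\mathcal C}y$. For $x\in I$,
$$\|y(x)-\tilde u(x)\|_2\le\|y(x)-u(x)\|_2\le\sqrt p+1\le2p .$$
On $I$, the $s$th coordinate of $y-\tilde u$ therefore equals $2p\,\psi_s$ for a test $\psi_s$ of the form (3). By (6) and (7),
$$\min\mathcal L\le\frac1\sigma\sum_s\{Wq(\varphi_s-\tilde\varphi_s)\}_s+2p\sum_s\{Wq(\psi_s)\}_s\le p+2p^2\le3p^2.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 3

Throughout this appendix, time is counted in blocks.

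### B.1. Comparing two processes on the observed blocks.

**Proposition 1.** *Let $Q'$ and $Q''$ be $k$-state processes with values in $I$. Suppose that*
$$|(Q'-Q'')(\psi_1\otimes\cdots\otimes\psi_\tau)|\le\epsilon/\sigma_j$$
*for all $j\le J$ and all $\psi_1,\dots,\psi_\tau\in\mathcal T_j$. Then every $F\in\mathcal F$ satisfies*
$$|Q'(F)-Q''(F)|\le C_k\{(J+1)R^{2k}\epsilon+2^{-J}\}.$$

*Proof.* Let $d=2k$. Combine the two processes into the block-diagonal family $B_x=\operatorname{diag}(B'_x,B''_x)$, and put $\omega=(\nu',-\nu'')$. Writing $\Delta(G)=\langle F;G,\dots,G\rangle$, we must bound $\Delta(B)$.

Index the $p=2k^2$ entries of the diagonal blocks by $s$. Factor $B_x(s)=a_sq_s(x)$, where $a_s=\sum_xB_x(s)$ and $q_s$ is a probability law, chosen arbitrarily if $a_s=0$. Apply Lemma 2 at level $j$ and multiply the resulting laws by the same $a_s$. This gives an admissible family $B^j$. With $c=3p^3$ and $\mathcal B_j=\operatorname{aco}\{B(\psi):\psi\in\mathcal T_j\}$,
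$$B^j(\psi)\in c\,\mathcal B_j\quad(|\psi|\le1),\qquad (B-B^j)(\phi)\in c\,\sigma_j\mathcal B_j\quad(\phi\text{ a slice}). \tag{8}$$

The sets $\mathcal B_j$ increase with $j$, and their elements have absolute row sums at most $1$. By (1), multilinearity and $B(1)\mathbf 1=\mathbf 1$,
$$|\omega\Gamma_1\cdots\Gamma_t\mathbf 1|\le\epsilon/\sigma_j\qquad(t\le d-1,\ \Gamma_i\in\mathcal B_j).$$

Choose an Auerbach basis $\Gamma^{(1)},\dots,\Gamma^{(m)}$ of $\mathcal B_j$, where $m\le p$. Regard each $\Gamma^{(i)}$ as an admissible family with one nonzero member. Let $\mathfrak G_j$ consist of these families and $B^0,\dots,B^j$. Lemma 1 and (8) give
$$|\langle F';G^1,\dots,G^R\rangle|\le C_kR^{d-1}\epsilon/\sigma_j\qquad(|F'|\le1,\ G^t\in\mathfrak G_j). \tag{9}$$
In particular, $|\Delta(B^0)|\le C_kR^d\epsilon$.

For $1\le j\le J$, telescope over positions:
$$\Delta(B^j)-\Delta(B^{j-1})=\sum_{t=1}^R\langle F;B^j,\dots,B^j,\,B^j-B^{j-1},\,B^{j-1},\dots,B^{j-1}\rangle,$$
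where the difference occupies position $t$. In the $t$th term, fix the other arguments $x_{-t}$ and sum over $x_t$. This produces the matrix $(B^j-B^{j-1})(\phi)$ for a slice $\phi$. By (8), the matrix belongs to $3c\sigma_j\mathcal B_j$, so it equals
$$3c\,\sigma_j\sum_{i=1}^mF_i(x_{-t})\,\Gamma^{(i)},\qquad|F_i|\le1 .$$
The $t$th term is thus $3c\sigma_j$ times a sum of at most $p$ expressions bounded by (9). The factor $\sigma_j$ cancels. Summing over $t$ gives
$$|\Delta(B^j)-\Delta(B^{j-1})|\le C_kR^d\epsilon .$$

Finally, expand $\Delta(B)-\Delta(B^J)$ in the same way. By admissibility, each resulting expression is at most $\|\omega\|_1=2$ in absolute value. Hence $|\Delta(B)-\Delta(B^J)|\le2pcR\sigma_J=2pc\,2^{-J}$. Adding these bounds proves the proposition. $\blacksquare$

### B.2. A good process on the observed blocks.

Put
$$\lambda=R\log n+\log(|\mathcal F|/\alpha),\qquad\epsilon=\sqrt{\lambda\log n/n}.$$
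The error in Theorem 3 never exceeds $2$. We may therefore assume $n\ge C_k\lambda$ for a large $C_k$, and in particular $R\le n$.

**Proposition 2.** *With probability at least $1-\alpha$, there is a $k$-state process $\tilde Q$ with values in $I$ such that*
$$\mathcal D(\tilde Q)\le C_k\epsilon,\qquad\max_{F\in\mathcal F}|\tilde Q(F)-Q^a(F)|\le C_kR^{k+1}\epsilon .$$

*Proof.* Let $(\nu,B)$ represent the true process of blocks.

*Step 1: construction.* Give each latent state $z$ its own independent stack of i.i.d. cards. Each card shows a block and a next state, drawn from their joint law given $z$. Generate the participants in turn, always using the next unused card from the stack of the current state. This produces the correct data law and uses at most $N$ cards from any stack.

Let $\pi_z=\Pr(z\in\{Z_0,\dots,Z_{\tau-1}\})$. Call $z$ *frequent* if $n\pi_z\ge8\{\lambda+\log(3k)\}$. A frequent state exists because $\max_z\pi_z\ge1/k$. The number of participants who use stack $z$ is binomial with parameters $n$ and $\pi_z$. By the Chernoff bound, with probability at least $1-\alpha/3$, the first $N_z=\lceil n\pi_z/2\rceil$ cards of every frequent state are used.

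For frequent $z$, define row $z$ of $\tilde B$ by the empirical law of these $N_z$ cards. For the other states, copy the row of a fixed frequent state. Let $\tilde Q$ have parameters $(\nu,\tilde B)$. On the preceding event, it takes values in $I$.

*Step 2: counting tests.* Suppose compact convex sets $\mathcal C,\mathcal C'$ are within Hausdorff distance $\delta$, and $y$ is within distance $r$ of both. Let $u,u'$ be the projections of $y$. The projection inequalities give $(y-u)^\top(u'-u)\le r\delta$ and $(y-u')^\top(u-u')\le r\delta$. Adding them yields $\|u-u'\|_2^2\le2r\delta$.

In (3) we have $r\le3\sqrt p/\sigma_j$ and $1/\sigma_j\le2n^2$. Rounding the vertices to a grid therefore changes each test by at most $1/n$ everywhere, and leaves at most $n^{C_k}$ polytopes.

Name the fixed arguments of a slice either by their positions in the data or by their positions in the stacks. Under either convention there are at most $2|\mathcal F|R(kN)^R\le e^{C_k\lambda}$ names of slices. A product of $\tau$ rounded members of $\mathcal T_j$ thus has one of at most $e^{C_kD_j\lambda}$ names. Each name refers to at most $C_kD_jR$ blocks.

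*Step 3: concentration.* Consider the average of a $[-1,1]$-valued function over $n'$ i.i.d. members of a family of independent variables. Suppose the function is determined by $m$ specified members of that family. Condition on these members and apply Hoeffding's inequality to the rest. With probability at least $1-2e^{-h}$, the average differs from the integral of the function by at most
$$2\min(1,m/n')+\sqrt{2h/n'}\le(2\sqrt m+\sqrt{2h})/\sqrt{n'} .$$
Apply this first to participants and then to cards, with $h=C_kD_j\lambda$. Take a union bound over names, states and levels, and use $D_j\le C_k\sigma_j^{-2}\log n$. With probability at least $1-2\alpha/3$, for all $j\le J$, all $\psi,\psi_t\in\mathcal T_j$ and all $z,z'$,
$$\left|\frac1n\sum_i\prod_t\psi_t(X_{it})-Q^a(\psi_1\otimes\cdots\otimes\psi_\tau)\right|\le\frac{C_k\epsilon}{\sigma_j}, \tag{10}$$
$$\pi_z\,|\tilde B(\psi)_{zz'}-B(\psi)_{zz'}|\le\frac{C_k\epsilon}{\sigma_j}. \tag{11}$$
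For frequent states, (11) uses $\pi_z/\sqrt{N_z}\le\sqrt{2/n}$. For the others, its left side is at most $2\pi_z\le C_k\epsilon$.

Whenever $\Pr(Z_{t-1}=z)>0$, define the nonrandom function
$$F_{t,z}(x_t,\dots,x_R)=E\{F(X_1,\dots,X_{t-1},x_t,\dots,x_R)\mid Z_{t-1}=z\}.$$
The functions $F_{t,z}(\cdot,x_{t+1},\dots,x_R)$, with later arguments in $I$, also have at most $e^{C_k\lambda}$ names. We include them in the union bound, so that (11) holds for them with $j=0$.

*Step 4: short paths.* By (1),
$$(Q^a-\tilde Q)(\psi_1\otimes\cdots\otimes\psi_\tau)=\sum_{t=1}^\tau\nu B(\psi_1)\cdots B(\psi_{t-1})\,(B-\tilde B)(\psi_t)\,\tilde B(\psi_{t+1})\cdots\tilde B(\psi_\tau)\mathbf 1 .$$
The row vector before the difference has $z$th entry at most $\Pr(Z_{t-1}=z)\le\pi_z$ in absolute value. The column vector after it has entries in $[-1,1]$. Hence (10) and (11) give $\mathcal D(\tilde Q)\le C_k\epsilon$.

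*Step 5: long paths.* We first show that
$$\Pr(Z_t=z)\le R^{k-1}\pi_z\qquad(t\le R). \tag{12}$$
If $Z_t=z$, erasing loops gives distinct states $z_0=Z_0,z_1,\dots,z_m=z$, with $m\le k-1$, whose successive transitions occur at increasing times. For fixed states and times, this has probability at most
$$\nu(z_0)\prod_{i=1}^mB(1)_{z_{i-1}z_i}=\Pr(Z_0=z_0,\dots,Z_m=z_m).$$
There are at most $R^{k-1}$ choices of times. The events on the right are disjoint for different sequences, since each ends at the first visit to $z$. Each implies a visit by time $k-1\le\tau-1$. This proves (12).

Now replace $B$ by $\tilde B$ one position at a time. With $\tilde Q_{z'}$ denoting the empirical process started at $z'$,
$$Q^a(F)-\tilde Q(F)=\sum_{t=1}^R\sum_{z,z'}\Pr(Z_{t-1}=z)\int\big[(B-\tilde B)\{F_{t,z}(\cdot,x_{>t})\}\big]_{zz'}\ \tilde Q_{z'}(dx_{>t}).$$
By (11) and (12), this is at most $C_kR^k\epsilon/\sigma_0=C_kR^{k+1}\epsilon$ in absolute value. $\blacksquare$

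### B.3. Conclusion of the proof.

On the event of Proposition 2, $\mathcal D(\hat Q)\le\mathcal D(\tilde Q)\le C_k\epsilon$. By the triangle inequality, Proposition 1 applies to $\hat Q$ and $\tilde Q$. Therefore
$$\max_{F\in\mathcal F}|\hat Q(F)-Q^a(F)|\le C_k\{R^{2k}\epsilon\log n+n^{-1}+R^{k+1}\epsilon\}.$$
Since $k+1\le2k$ and $R\le4kH/T$, Theorem 3 follows. $\blacksquare$

## Appendix C. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $\mathbb P$ denote the target sample average, and let $w=dQ^a/dP\in[0,\Lambda]$. By Hoeffding's inequality, each of the following fails with probability at most $\alpha/4$:
$$\max_F|\mathbb P(wF)-Q^a(F)|\le r_0,\qquad|\mathbb P\{\hat w(Y-\mu)\}|\le r_0,$$
$$\Lambda\,\mathbb P|\mu-\mu_\theta|\le\Lambda\|\mu-\mu_\theta\|_{L^1(P)}+(1+\|\theta\|_1)r_0 .$$
For the second inequality, condition on the trial and the target exposures, which determine $\hat w$.

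Suppose these inequalities and the conclusion of Theorem 3 hold. The true weights are feasible in step 2, so $\max_F|\mathbb P(\hat wF)-Q^a(F)|\le r_0+2r_1$. The result follows from $Q^a\le\Lambda P$ and the identity
$$\hat\Psi^a-\Psi^a=\mathbb P\{\hat w(Y-\mu)\}+\{\mathbb P(\hat w\mu_\theta)-Q^a(\mu_\theta)\}+\mathbb P\{\hat w(\mu-\mu_\theta)\}-Q^a(\mu-\mu_\theta).\qquad\blacksquare$$

*Proof of Corollary 1.* Set aside $m=\lfloor n_0/2\rfloor$ target paths. Let $\mathcal F$ contain the indicator of one set for each pattern that $\mathcal V$ induces on them. Sauer's lemma gives $|\mathcal F|\le(n_0+1)^v$.

We use the following inequality (Blumer et al., 1989). If a countable class induces at most $K$ patterns on any $2m$ points, and $m\eta\ge8$, then the probability that some set of measure at least $\eta$ contains no sample point is at most $2K\,2^{-m\eta/2}$.

Apply it to symmetric differences, for which $K\le(2m+1)^{2v}$. With probability at least $1-\alpha$, every indicator is within $C\min\{1,(r_0/\Lambda)^2\}\le Cr_0/\Lambda$ of its representative in $L^1(P)$. Hence some $\theta$ with $\|\theta\|_1\le\rho$ has $\Lambda\|\mu-\mu_\theta\|_{L^1(P)}\le C(1+\rho)r_0$. Apply Theorem 4 conditionally, using the remaining target observations. $\blacksquare$

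## Appendix D. Proofs of Theorems 1, 2 and 5

*Proof of Theorem 1.* Assumption 2 gives $\Psi^a=Q^a(\mu)$. With consistency, it shows that $\mu$ is a version of $E(Y\mid\bar M_H,S=0)$. This determines $\mu$ almost everywhere under $P$, and hence under $Q^a$. By Assumptions 1 and 3, the trial determines the law of the first $T$ coordinates under $Q^a$.

Suppose two $k$-state processes agree on their first $2k-1$ coordinates. Form the block-diagonal $B$ and the vector $\omega$ as in Proposition 1. Let $V_t\subset\mathbb R^{2k}$ be spanned by the vectors $B(\psi_1)\cdots B(\psi_t)\mathbf 1$. These spaces increase from $V_0=\mathbb R\mathbf 1$, and $V_{t+1}$ is the span of the spaces $B(\psi)V_t$. They are therefore constant from $t=2k-1$ onward. Since $\omega$ annihilates $V_{2k-1}$, the processes agree on all measurable rectangles and have the same law.

The non-identification claim is proved with Theorem 5 below. $\blacksquare$

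*Proof of Theorem 2.* Let $K=4(nT+H)^2$ and $\mathcal M=\{1,\dots,K\}\times\{0,1\}$. For $\xi\in\{0,1\}^K$, define the *type* of $(u,v)$ to be $v+\xi_u$ modulo $2$.

Under treatment, each person has a fixed latent type, equally likely to be $0$ or $1$, and their exposures are independent and uniform among the symbols of that type. Under control, the exposures are independent and uniform on $\mathcal M$. Treatment is assigned by a fair coin in the target population. Let $Y=\mu_\xi(\bar M_H)$ indicate that $u_1,\dots,u_H$ are distinct and all $H$ symbols have the same type. Assumptions 1–5 hold, and $\Psi^1\ge1-H^2/(2K)$.

Draw $\xi$ uniformly. Except with probability $(nT)^2/(2K)$, all first coordinates in the treated arm are distinct. On this event, partition $\{1,\dots,K\}$ into the sets seen in each treated participant and the remaining singletons. The posterior law of $\xi$ is invariant under flipping all bits in any one part.

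Each part has at most $T<H$ elements. For any path with $\mu_\xi=1$, flipping the part that contains $u_1$ therefore makes $\mu_\xi=0$. Hence the posterior mean of $\mu_\xi$ is at most $1/2$ at every path. Averaging over $\xi$ and the data gives
$$E\{\Psi^1-\hat Q(\mu_\xi)\}\ge\frac12-\frac{(nT)^2+H^2}{2K}\ge\frac38 .$$
The same inequality holds for some fixed $\xi$. $\blacksquare$

*Proof of Theorem 5.* Let $\xi_0$ be uniform on $k$ distinct points of $(1,2)$. The map from $k$ weights and $k$ locations to the moments of orders $0,\dots,\tau$ has a nonsingular Jacobian at $\xi_0$, since up to column scaling it is a confluent Vandermonde matrix.

By the inverse function theorem, there is $\gamma_k>0$ such that each $\gamma\in[0,\gamma_k]$ has a $k$-point probability law $\xi_\gamma$ on $[1,2]$ with the following property. Its moments agree with those of $\xi_0$ through order $\tau-1$, and its moment of order $\tau$ is larger by $\gamma$. Interpolating a polynomial $f$ at $2k$ points of $[1,2]$ that include both supports gives
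$$\int f\,d(\xi_\gamma-\xi_0)=\gamma f^{(\tau)}(\zeta)/\tau!\quad\text{for some }\zeta\in[1,2]. \tag{13}$$

Define a $k$-state process $Q_\gamma$ by drawing a state $x$ from $\xi_\gamma$ and setting $M_t=1$ with probability $x/(4H)$. After each such event, redraw the state from $\xi_\gamma$. This is a renewal process with survival function
$$s_\gamma(t)=\int\{1-x/(4H)\}^t\,d\xi_\gamma(x),$$
which lies in $[1/2,1]$ for $t\le H$. If $H\ge\tau$, then (13) gives
$$|s_\gamma(H)-s_0(H)|\ge\frac\gamma2\binom H\tau(4H)^{-\tau}\ge\frac\gamma2(4\tau)^{-\tau}. \tag{14}$$

Consider two worlds, with $(Q^0,Q^1)$ equal to $(Q_0,Q_\gamma)$ and $(Q_\gamma,Q_0)$ respectively. In both, treatment in the target population is assigned by a fair coin. The assumptions hold, and the target data have the same law. The two values of $\Psi^1$ are $s_\gamma(H)$ and $s_0(H)$, so the contrasts have opposite signs when $\gamma>0$.

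If $T\le\tau-1$, then $s_\gamma(t)=s_0(t)$ for all $t\le T$, so the trial laws also agree. This completes the proof of Theorem 1.

Now let $T\ge\tau$. Put $g_\gamma(t)=s_\gamma(t)-s_\gamma(t+1)$. The event probability after $t$ event-free visits since the last renewal is $h_\gamma(t)=g_\gamma(t)/s_\gamma(t)$, which lies in $[1/(4H),1/(2H)]$. For $t<T$, (13) gives
$$|s_\gamma(t)-s_0(t)|\le\frac{\gamma T^\tau}{(4H)^{\tau}},\qquad|g_\gamma(t)-g_0(t)|\le\frac{2\gamma T^{\tau-1}}{(4H)^{\tau}}.$$
It follows that $|h_\gamma(t)-h_0(t)|\le5\gamma T^{\tau-1}(4H)^{-\tau}$.

The Kullback–Leibler divergence at one visit, in either direction, is at most $8H$ times the square of this difference. By the chain rule, the divergence between the two trials is at most $26n\gamma^2(T/H)^{4k-3}$. Take
$$\gamma=\min\{\gamma_k,\ (H/T)^{2k-3/2}/(8\sqrt n)\}.$$
Pinsker's inequality then bounds their total variation distance by $1/2$. In one of the two worlds, any estimator errs by at least half of (14) with probability at least $1/4$. $\blacksquare$
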